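# Diffusion Path SMC Can Need Exponentially Many Particles in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, how many particles the diffusion path sequential Monte Carlo (DPSMC) sampler needs in the worst case on a simple class of targets. These are one-dimensional mixtures of $M$ narrow, well-separated Gaussians with a common variance and parameters polynomial in $M$. The sampler uses the variance-optimal control variate, local particle moves such as MALA, and a fine Euler discretisation. Under stochastic interpolant or slowly annealed Langevin dynamics, we construct mixtures on which $\exp(\Theta(M^2\log M))$ particles, initialised with exact draws from the target, lose a mode of weight $1-o(1)$ with probability $1-o(1)$. The total variation error then tends to one. Conversely, with accurate initial particles, a larger constant in the exponent makes the error vanish on the whole class, at an early stopping time by which the sample has chosen its mode. Under Ornstein–Uhlenbeck dynamics, polynomially many particles give the same guarantee.

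## 1 Introduction

Diffusion-based samplers reduce sampling from a density $\pi$ to estimating the scores of its Gaussian smoothings. Each score is an expectation under a denoising posterior, which moves with the sample. Young et al. [1] track this posterior with a single population of $N$ weighted particles. Their DPSMC sampler needs only one batch of target evaluations per step. It can be driven by the Ornstein–Uhlenbeck (OU) time-reversal, by stochastic interpolant (SI) dynamics, or by diffusion-annealed Langevin dynamics (DALD).

The guarantees in [1] contain a score error that is assumed to vanish as $N$ grows. A finite-particle complexity bound is the first open problem listed there. The experiments in [1] show that a poor initialisation can miss a mode, so one might hope for a polynomial bound once the initial particles cover every mode in the right proportion.

In this work, we show that no such bound holds for SI or DALD, even on the real line. The sampler can delete a mode that it has already found. Our results concern mixtures of at most $M$ narrow Gaussians whose means, inverse weights and rescaled Langevin strength are at most $M^\alpha$. They assume accurate initial particles, local moves and a fine time grid (Assumptions 1–3). Specifically:

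**(C1)** For every $0<\beta<\alpha-2$, we give a mixture on which SI or DALD with $N\approx M^{4\beta M^2}$ particles has total variation error $1-o(1)$ (Theorem 1).

**(C2)** We show that $N\approx M^{4\beta M^2}$ with any $\beta>\alpha$ gives error $o(1)$ on the whole class, at a time by which the mode has been chosen (Theorem 2).

**(C3)** We show that OU dynamics achieves the same guarantee with polynomially many particles (Theorem 2).

**(C4)** We derive all three results from one coupling: the sampler follows the ideal diffusion until that diffusion returns to a mode whose posterior mass has been as small as about $K/N$, where $K$ is the number of steps (Proposition 2).

**Notation.** Limits are taken as $M\to\infty$ along any sequence of instances satisfying the stated assumptions, and w.h.p. means with probability $1-o(1)$. We write $\mathrm{poly}$ for a quantity bounded by $M^C$, with $C$ depending only on $\alpha$. We set $\omega=\log M$ and denote total variation distance by $\mathrm{TV}$.

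## 2 Technical Background

Let $\sigma^2=\mathbb E_\pi[X^2]$. The diffusion path $\mu_t$ is the law of $\sqrt{\lambda_t}\,Y+\sigma\sqrt{1-\lambda_t}\,\xi$, with $Y\sim\pi$ and $\xi\sim\mathcal N(0,1)$ independent.

**Dynamics.** Given a score estimate $S_t$, the three dynamics of [1] have the form

$$
\mathrm dX_t=\Big[\chi\tfrac{\dot\lambda_t}{2\lambda_t}\big(X_t+\sigma^2S_t\big)+\gamma S_t\Big]\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t,\qquad t\in[0,1].\tag{1}
$$

| Dynamics | $\lambda_t$ | $\chi$ | $\gamma$ |
|---|---|---|---|
| SI | $\sin^2(\pi t/2)$ | $1$ | $\sigma^2$ |
| DALD | $\sin^2(\pi t/2)$ | $0$ | $1/\epsilon$ |
| OU | $e^{-2T(1-t)}$ | $1$ | $\sigma^2T$ |

With $\chi=1$, exact scores and $X_0\sim\mu_0$, the marginals are $\mu_t$ for every $\gamma$ [1, 2]. We use the rescaled sample, its noise level, and the rescaled Langevin strength

$$
Z_t=\frac{X_t}{\sqrt{\lambda_t}},\qquad \delta_t=\sigma\sqrt{\frac{1-\lambda_t}{\lambda_t}},\qquad \Lambda=\frac{2\gamma}{\pi\sigma}.
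$$

The denoising posterior is proportional to $\pi(y)\mathcal L_t(y)$, where

$$
\mathcal L_t(y)=e^{\theta_ty-s_ty^2/2},\qquad \theta_t=\frac{\sqrt{\lambda_t}X_t}{\sigma^2(1-\lambda_t)},\qquad s_t=\delta_t^{-2}.
$$

**The sampler.** We study Algorithm 1 of [1] on the grid $t_k=kh$, $h=1/K$. It starts at $X_0\sim\mathcal N(0,\sigma^2)$, with no Langevin-within-Langevin phase. Step $k$ consists of the following operations.

1. Advance $X$ by an Euler step of (1).
2. Multiply the weight of each particle $Y^i$ by $\mathcal L_{t_k}(Y^i)/\mathcal L_{t_{k-1}}(Y^i)$.
3. Move each particle by a posterior-invariant kernel.
4. Compute a new score estimate from the normalised weights $\bar W^i$.
5. Resample if $1/\sum_i(\bar W^i)^2<\kappa N$, where $\kappa\in(0,1]$ is fixed.

Resampling is multinomial or stratified. We write $p_1$ for the law of the final output.

**Control variates.** Let $\mathcal I=\mathbb E_\pi[(\log\pi)'(X)^2]$. In one dimension, the optimal schedules of [1, Propositions 2 and 3] coincide. Put

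$$
v_t=\sigma^2(1-\lambda_t)+\lambda_t/\mathcal I,\qquad \psi(y)=y+(\log\pi)'(y)/\mathcal I,\qquad \hat m_k=\sum_i\bar W^i\psi(Y^i).
$$

The optimal weight on the denoising identity is $\sigma^2(1-\lambda_t)/v_t$, and the resulting score estimate is $(\sqrt{\lambda_{t_k}}\hat m_k-X_{t_k})/v_{t_k}$. The Euler step therefore has drift $F_{t_k}(X_{t_k},\hat m_k)$, where

$$
F_t(x,m)=\chi\,(\sqrt{\lambda_t})'\,m-\Gamma_t\big(x-\sqrt{\lambda_t}\,m\big),\qquad \Gamma_t=\frac{\gamma-\chi\dot v_t/2}{v_t}\ge\frac{\gamma}{v_t}.\tag{2}
$$

**MALA moves.** We write the step size of the Metropolis-adjusted Langevin algorithm (MALA) as $a_k(\tau^{-2}+s_{t_k})^{-1}$, where $\tau^2$ is the variance of a mixture component. Thus $a_k$ is the step size relative to the variance of a posterior component. It may be chosen adaptively.

### 2.1 Related Work

**Diffusion-based samplers using Monte Carlo.** Posterior expectations have also been estimated by MCMC [3, 4] and by rejection sampling [5]. The bias of DALD is bounded through the action of the path in [6, 7]. We use that argument, together with the Girsanov comparison familiar from [8]. Particle bounds for SMC-guided diffusion appear in [9]. In that setting the particles are the samples, whereas in DPSMC they steer a separate process that in turn defines their targets.

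**SMC on multimodal targets.** Mathews and Schmidler [10] and Lee and Santana-Gijzen [11] prove bounds under local mixing that are polynomial in the inverse of the smallest mode weight along a fixed path; see also [12]. In particular, [11] shows that tempered SMC needs only polynomially many particles on Gaussian mixtures with a common covariance. Along the random posterior path of DPSMC, the smallest mode weight tends to zero, so these results give no polynomial bound. The idea that a mode is harmful when its weight falls and later recovers underlies the *persistence* of Woodard et al. [13], and is suggested for SMC in [11]. Our revival time is a pathwise version of this idea. The martingale property used for OU is that of stochastic localisation [14].

**Lower bounds.** Exponential particle costs are known to arise from high dimension [15] and from a large divergence between proposal and target [16]. Neither is present in our example. Gerber [17] shows that uniform accuracy of a particle filter requires $N$ to grow logarithmically with the horizon. Zhu et al. [18] give an example whose resampling bias is proportional to the number of steps divided by $N$. We are not aware of an earlier particle lower bound for DPSMC.

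## 3 Mode Extinction along the Diffusion Path

### 3.1 Hard Targets

Our targets consist of one heavy mode followed by a row of $n$ light ones:

$$
\pi=\Big(1-\frac1\omega\Big)\mathcal N(m_0,\tau^2)+\frac1{n\omega}\sum_{j=1}^n\mathcal N(m_0+j,\tau^2).\tag{3}
$$

We first describe the mechanism informally. A mode at distance $x$ from $Z_t$ has posterior mass about $e^{-x^2/(2\delta_t^2)}$. Hence $N$ particles can represent only the modes within the *survival radius*

$$
r_t=R\,\delta_t,\qquad R=\sqrt{2\log N}.
$$

Resampling deletes the other modes, and local moves do not restore them.

While the sample sits at the heavy mode, the shrinking radius trims the row to length $r_t$. From time to time, the Langevin noise carries the sample along the row. This trip takes long enough for the radius to shrink further. The sample can therefore get farther than $r_t$ from the heavy mode while it is still on an intact part of the row. At that point the heavy mode is deleted. The ideal diffusion would return to it, but the sampler cannot.

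### 3.2 Reference Process and Revival Time

For a mixture $\pi=\sum_jw_j\mathcal N(m_j,\tau^2)$, define

$$
p_j(t)=\frac{w_j\mathcal L_t(m_j)}{\sum_iw_i\mathcal L_t(m_i)},\qquad \bar m_t=\sum_jp_j(t)m_j.
$$

The *reference process* is (1) with $\chi=1$, the same $\gamma$, and the exact scores and initial law for the atomic measure $\sum_jw_j\delta_{m_j}$. Its drift is (2) with $\chi=1$, $m=\bar m_t$, and $1/\mathcal I$ replaced by zero. Under it, $Z_t$ has density $f_{\delta_t}$, where $f_\delta=\sum_jw_j\mathcal N(m_j,\delta^2)$.

For the cosine schedule, $\dot\delta_t=-\pi\sigma/(2\lambda_t)$. In the clock $u=-\delta$, the reference process becomes

$$
\mathrm dZ=(\Lambda+\delta)(\log f_\delta)'(Z)\,\mathrm du+\sqrt{2\Lambda}\,\mathrm dB_u.\tag{4}
$$

Let $t^*$ be the last grid time with $\delta_t\ge1/\omega$. Put $\eta=\sqrt\tau$, and call the interval $[m_j-\eta,m_j+\eta]$ *mode $j$*. A mode is *exposed* once $p_j$ has fallen to

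$$
p_{\min}=K/(N\eta^3).
$$

The *revival time* $t_{\rm rev}$ is the first $t\le t^*$ at which an exposed mode has $p_j(t)\ge\eta$. It is infinite if there is no such time.

## 4 Theoretical Analysis

Fix $\alpha>2$ and a constant $c\ge c_0(\alpha)$, where $c_0(\alpha)$ is sufficiently large.

**Assumption 1 (Target).** The target is $\pi=\sum_jw_j\mathcal N(m_j,\tau^2)$ on $\mathbb R$, with at most $M$ components and $\tau=M^{-c}$. Distinct means are at least $1$ apart, $|m_j|\le M^\alpha$, $w_j\ge M^{-\alpha}$ and $\sigma\ge1$.

**Assumption 2 (Tuning).** We have $\tau^{-3}\le K\le e^M$ and $K\tau^{-4}\le N\le e^{M^3}$. For SI and DALD, $\Lambda\le M^\alpha$. For DALD, $\epsilon\sigma^2\to0$. For OU, $T=\omega^2$.

The condition $\epsilon\sigma^2\to0$ is also needed for the DALD bound of [1] to vanish.

**Assumption 3 (Accurate start and local moves).**

(a) The initial particles are independent of $X_0$ and equally weighted. W.h.p. they all lie in modes, and for every $j$ the fraction in mode $j$ is within $\eta w_j$ of $w_j$.

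(b) If $t_k\le t^*$ and $|X_{t_k}|\le M^{\alpha+1}$, the move at step $k$ takes any given particle out of its mode with conditional probability at most $1/(NKM)$.

The standard choices satisfy this assumption.

**Proposition 1.** *Under Assumptions 1 and 2, Assumption 3(a) holds for independent draws from $\pi$. It also holds for importance sampling from $\mathcal N(0,M^{2\alpha})$ followed by one resampling step. Assumption 3(b) holds for MALA with $a_k\in[1/M,3/2]$.*

See Appendix A for the proof. Let $\mathbb P$ be the law of the sampler, with the usual continuous interpolation of the Euler steps. Let $\mathbb Q$ be the law under which $X$ is the reference process and the particles are updated from $X_{t_k}$ by the same rules. Let $\mathcal F_t$ be the history of the sample and particles. Write $\hat p_j(k)$ for the normalised particle weight in mode $j$ at step $k$, before resampling.

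**Proposition 2 (Coupling until revival).** *Under Assumptions 1–3, there is a stopping time $t_{\rm c}\le t_{\rm rev}\wedge t^*$ with the following properties.*

*(i) $\mathbb Q(t_{\rm c}=t_{\rm rev}\wedge t^*)\to1$.*

*(ii) The restrictions of $\mathbb P$ and $\mathbb Q$ to $\mathcal F_{t_{\rm c}}$ are at total variation distance $o(1)$.*

*(iii) The event $\{t_k<t_{\rm c}\}$ is determined before the resampling at step $k$. On this event, all particles lie in modes, no move has changed a particle's mode, and*

$$
\sum_j|\hat p_j(k)-p_j(t_k)|\le\eta\,\mathrm{poly},\qquad \hat p_j(k)\le4M^2p_j(t_k).
$$

See Appendix B for the proof. This reduces the particle analysis to questions about a single diffusion. For the targets (3), we show that the heavy mode is deleted before the revival time, while the coupling still holds.

**Theorem 1 (Lower bound).** *Fix $0<\beta<\alpha-2$, and suppose that*

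$$
\log N=(4\beta+o(1))M^2\log M,\qquad \tau^{-3}\le K\le e^M.
$$

*Consider SI, or DALD with $\epsilon=1/(g\sigma^2)$ for any prescribed $g\to\infty$ with $g\le M^{\alpha-1}/4$. There is a target of the form (3) for which Assumptions 1 and 2 hold and, under Assumption 3, the following are true.*

*(i) W.h.p. the mode of weight $1-1/\log M$ loses all its particles before $t^*$, and*

$$
\mathrm{TV}(\mathrm{Law}(X_{t^*}),\mu_{t^*})\to1.
$$

*(ii) If the moves after $t^*$ are MALA steps with $a_k\in[1/M,1]$, then $\mathrm{TV}(\pi,p_1)\to1$, and hence $\mathrm{KL}(\pi\,\|\,p_1)\to\infty$.*

See Appendix D for the proof. The next result shows that the order of the exponent is correct, and that it depends on the choice of dynamics.

**Theorem 2 (Upper bounds).** *Under Assumptions 1–3, $\mathrm{TV}(\mathrm{Law}(X_{t^*}),\mu_{t^*})\to0$ in each of the following cases:*

*(i) SI or DALD, with $\log N\ge4\beta M^2\log M$ for some fixed $\beta>\alpha$;*

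*(ii) OU, with no further condition. For example, $K=\lceil\tau^{-3}\rceil$ and $N=\lceil K\tau^{-4}\rceil$ suffice.*

*In both cases, the index of the mean nearest to $Z_{t^*}$ has law within $o(1)$ of $(w_j)$ in total variation.*

See Appendix C for the proof. Thus, within the range of Assumption 2, the particle count $N^*$ beyond which SI or DALD is accurate at $t^*$ on the whole class satisfies

$$
4(\alpha-2)-o(1)\ \le\ \frac{\log N^*}{M^2\log M}\ \le\ 4\alpha+o(1).
$$

We now return to [1, Theorem 1]. It bounds $\mathrm{KL}(\pi\,\|\,p_1)$ by a constant times $\mathcal R+\varepsilon_{\rm score}^2$, for smooth targets that are strongly log-concave outside a compact set. Let $L$ be a common Lipschitz constant of the scores. In one dimension, $\mathcal R=L^2/K$ for SI. For DALD, $\mathcal R$ is at most $\epsilon(\sigma^2+1)$ plus $K^{-1}$ times a polynomial in $L$, $\sigma$ and $1/\epsilon$.

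**Corollary 1.** *For SI or DALD, there are no constants $C,a>0$ such that*

$$
\mathrm{KL}(\pi\,\|\,p_1)\le C\mathcal R+C\,(1+L+\sigma+\gamma+K)^C\,N^{-a}
$$

*holds for all such one-dimensional targets and all $N$, $K$ and $\epsilon$. This remains so with exact initial draws, the optimal control variate and MALA with $a_k=1$.*

*Proof.* The mixtures (3) are strongly log-concave outside a compact set and have $L\le\tau^{-2}+M^2\tau^{-4}$. Apply Theorem 1 with $K$ a large fixed power of $M$. The right side tends to zero, while the left side diverges. ∎

## 5 Discussion

With exact scores, SI and OU both follow a diffusion path exactly. With particle scores, their worst-case costs on our class are $\exp(\Theta(M^2\log M))$ and polynomial, respectively. The difference lies in the joint law of the posteriors at different times. Under OU, mode masses are martingales, so a mode that has become negligible rarely matters again. Additional Langevin noise removes this property. In particular, the re-equilibration that helps DALD recover from a poor start in [1] can destroy a perfect one.

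**Limitations and future work.** First, the constants $4(\alpha-2)$ and $4\alpha$ do not match, and our upper bounds stop at $t^*$, so they do not describe the shape of the output within a mode. Second, the hard target depends on $N$. For SI it also lies far from the origin, which makes $\sigma$ large relative to the spacing of the modes. Third, the results are asymptotic and require narrow components, so they make no prediction about the benchmarks in [1]. Finally, we have not analysed the estimated control variate schedule or the terminal halting rule of the practical implementation. Moves that propose jumps to previously visited modes fall outside Assumption 3 and are a natural candidate for restoring a polynomial bound.

## Organisation of the appendix

Appendix A verifies Assumption 3, and Appendix B constructs the coupling. Appendices C and D prove the upper and lower bounds. Throughout, $M$ is large. We take $c_0(\alpha)\ge20$ large enough that $\eta\,\mathrm{poly}\to0$ for each of the finitely many factors $\mathrm{poly}$ that occur.

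## A Initialisation and Local Moves (Proof of Proposition 1)

Let $J\sim(w_j)$, $Y\sim\mathcal N(m_J,\tau^2)$ and $\mathsf m(y)=\mathbb E[m_J\mid Y=y]$. The function $\mathsf m$ is nondecreasing, and $(\log\pi)'(y)=(\mathsf m(y)-y)/\tau^2$.

**Lemma A.1.** *If $|y-m_j|\le1/4$, then $|\mathsf m(y)-m_j|\le e^{-M}$. Moreover, $\tau^2\le1/\mathcal I\le2\tau^2$, and for all $y$,*

$$
|\psi(y)-\mathsf m(y)|\le e^{-M}|y-\mathsf m(y)|.
$$

*Proof.* If $|y-m_j|\le1/4$, the posterior odds against component $j$ are at most $M^\alpha e^{-1/(4\tau^2)}$. This gives the first claim.

By orthogonality, $\tau^4\mathcal I=\tau^2-\mathbb E(m_J-\mathsf m(Y))^2$. Comparison with the nearest-mean estimator bounds the last expectation by $8M^{2\alpha}e^{-1/(8\tau^2)}$. Hence $1\le1/(\tau^2\mathcal I)\le1+e^{-M}$. Finally,

$$
\psi(y)-\mathsf m(y)=\Big(\frac1{\tau^2\mathcal I}-1\Big)(\mathsf m(y)-y).\qquad∎
$$

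**Initialisation.** The target has mass at most $2e^{-1/(2\tau)}=o(1/N)$ outside the modes. For independent draws, Assumption 3(a) follows from a union bound and Chebyshev's inequality, since $N\ge\tau^{-4}$.

For the Gaussian proposal, the importance ratio is at most $\mathrm{poly}/\tau$. The unnormalised estimate of each mode's mass then has relative variance at most $\tau^3\,\mathrm{poly}=\eta^6\,\mathrm{poly}$, and resampling adds no more than this. Chebyshev's inequality gives the required fractions. Markov's inequality shows that w.h.p. no particle outside the modes is selected.

**Moves.** With $\nu_k=(\tau^{-2}+s_{t_k})^{-1}\le\tau^2$, the MALA proposal is

$$
y'=(1-a_k)y+a_kz_k(y)+\sqrt{2a_k\nu_k}\,\xi,\qquad z_k(y)=\nu_k\Big(\frac{\mathsf m(y)}{\tau^2}+\theta_{t_k}\Big).\tag{5}
$$

Under the conditions of Assumption 3(b), $|\theta_{t_k}|$ and $s_{t_k}$ are at most $\mathrm{poly}$. For $y$ in mode $j$, we obtain $|z_k(y)-m_j|\le e^{-M}+\tau^2\,\mathrm{poly}\le\tau$. Therefore

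$$
|y'-m_j|\le(1-1/M)\eta+2\tau(1+|\xi|).
$$

The proposal can leave the mode only if $|\xi|\ge M^2$. This has probability at most $2e^{-M^4/2}\le1/(NKM)$. ∎

## B Coupling until Revival (Proof of Proposition 2)

On $[0,t^*]$ we have $\sigma^2(1-\lambda_t)\ge1/(2\omega^2)$. Hence, for $|x|\le M^{\alpha+1}$, the coefficients in (2) and the functions $\theta_t$, $s_t$ and $\bar m_t$ are bounded by $\mathrm{poly}$ and are $\mathrm{poly}$-Lipschitz in $(t,x)$.

### B.1 Factorisation of the Mode Masses

Suppose that no move has taken a particle out of its mode. Resampling at step $k$ multiplies the mass of a nonempty mode by $n_j/(N\hat p_j(k))$, where $n_j$ is its number of offspring. Let $U_j(k)$ be the product of these factors over the steps before $k$. Steps without resampling, and steps at which the mode is already empty, contribute a factor $1$.

Under either resampling scheme, $n_j$ is conditionally a sum of independent Bernoulli variables with total mean $N\hat p_j(k)$. So $U_j$ is a nonnegative martingale with $U_j(0)=1$, and its increment at step $k$ has conditional variance at most

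$$
U_j(k)^2/(N\hat p_j(k)).\tag{6}
$$

Reweighting multiplies the unnormalised mass of mode $j$ by $\mathcal L_{t_{k+1}}(m_j)/\mathcal L_{t_k}(m_j)$ and by $e^{d_j(k)}$, where

$$
d_j(k)=\log\Big\langle\exp\Big\{x\,\Delta\theta_k-\big(m_jx+x^2/2\big)\Delta s_k\Big\}\Big\rangle_{j,k}.
$$

Here $\langle\cdot\rangle_{j,k}$ is the weighted average over the offsets $x=Y^i-m_j$ of the particles in mode $j$ at the end of step $k$, and $\Delta$ denotes an increment over $[t_k,t_{k+1}]$. For an empty mode set $d_j(k)=0$. With

$$
E_j(k)=\log\frac{\hat p_j(0)}{p_j(0)}+\sum_{l<k}d_j(l),
$$

induction gives

$$
\hat p_j(k)=\frac{p_j(t_k)U_j(k)e^{E_j(k)}}{\sum_ip_i(t_k)U_i(k)e^{E_i(k)}}.\tag{7}
$$

### B.2 The Stopping Time

Let $t_{\rm c}$ be the minimum of $t_{\rm rev}\wedge t^*$ and the first time that one of the following conditions fails. Conditions (b)–(e) are checked at grid times, before resampling.

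(a) $|X_t|<M^{\alpha+1}$, and $|X_t-X_{t_k}|<K^{-1/3}$ for $t\in[t_k,t_{k+1}]$.

(b) The event in Assumption 3(a) holds, and no move has taken a particle out of its mode.

(c) $|E_j(k)|\le\eta M^C$ for all $j$, where $C=C(\alpha)$ is chosen below.

(d) $U_j(k)\le M^2$ for all $j$.

(e) $|U_j(k)-1|\le\eta$ for every mode that is not yet exposed.

We show that each condition is the first to fail with $\mathbb Q$-probability $o(1)$, breaking ties in the listed order. All processes below are stopped at the first failure.

For (a), the marginal of $X_t$ is a mixture of Gaussians with means at most $M^\alpha$ in absolute value and standard deviation at most $2M^\alpha$. The first bound follows from a union bound over a sufficiently fine polynomial grid and the coefficient bounds above. The second fails with probability at most $4K\exp(-K^{1/3}/\mathrm{poly})=o(1)$.

For (b), use Assumption 3 and a union bound over particles and steps.

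For (c), we have $|E_j(0)|\le3\eta$. Indeed, $p_j(0)=w_j$ for the cosine schedule, and $p_j(0)=w_j(1+o(\eta))$ for OU, where $\lambda_0=e^{-2\omega^2}$. Since $|x|\le\eta$, Hoeffding's lemma and Jensen's inequality give

$$
\big|d_j(k)-\langle x\rangle_{j,k}\Delta\theta_k\big|\le\tfrac12\eta^2(\Delta\theta_k)^2+2M^\alpha\eta\,\Delta s_k.
$$

The process $\theta$ is an Itô process with coefficients at most $\mathrm{poly}$, and $\sum_k\Delta s_k\le\omega^2$. The sum $\sum_k\langle x\rangle_{j,k}\Delta\theta_k$ is a stochastic integral with an adapted integrand bounded by $\eta$. Doob's inequality gives $\mathbb E\max_k|E_j(k)|\le\eta\,\mathrm{poly}$. Markov's inequality and a union bound prove the claim for a suitable $C$.

For (d), the maximal inequality for nonnegative martingales bounds the failure probability by $M\cdot M^{-2}$.

For (e), equation (7) and conditions (c) and (d) give $\hat p_j\ge p_jU_j/(2M^2)$. Before exposure, (6) is therefore at most $2M^4/(Np_{\min})=2M^4\eta^3/K$. Doob's inequality and a union bound give failure probability at most $2M^5\eta=o(1)$.

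This proves (i). Before $t_{\rm c}$, every mode either satisfies $|U_je^{E_j}-1|\le\eta\,\mathrm{poly}$, or is exposed and so has $p_j<\eta$. In both cases $U_je^{E_j}\le2M^2$. Thus

$$
\sum_jp_j\,|U_je^{E_j}-1|\le\eta\,\mathrm{poly},
$$

and (7) gives (iii).

### B.3 Change of Measure

By (iii) and Lemma A.1, $|\hat m_k-\bar m_{t_k}|\le\eta\,\mathrm{poly}$ before $t_{\rm c}$. We also have $K^{-1/3}\le\eta$ and $1/\mathcal I\le2\tau^2$. For SI and OU, the drifts under $\mathbb P$ and $\mathbb Q$ therefore differ by at most $\eta\,\mathrm{poly}$.

For DALD they also differ by the term multiplying $\chi$ in (1), evaluated with the reference score. This term equals $\mathbb E[\dot I_t\mid I_t=x]$ for the interpolant $I_t=\sqrt{\lambda_t}m_J+\sigma\sqrt{1-\lambda_t}\,\xi$. Its mean square under $\mathbb Q$ is at most $\mathbb E\dot I_t^2\le\pi^2\sigma^2/4$.

Both drifts are bounded before $t_{\rm c}$, and the particle updates have the same conditional laws under both measures. The initial laws of $X$ agree for the cosine schedule and have relative entropy $O(\lambda_0)$ for OU. Since $\gamma\ge1$, Girsanov's theorem gives

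$$
\mathrm{KL}\big(\mathbb Q|_{\mathcal F_{t_{\rm c}}}\,\big\|\,\mathbb P|_{\mathcal F_{t_{\rm c}}}\big)\le O(\lambda_0)+\eta^2\,\mathrm{poly}+(1-\chi)\frac{\pi^2\sigma^2}{8\gamma}=o(1).
$$

Pinsker's inequality proves (ii). ∎

## C Upper Bounds (Proof of Theorem 2)

### C.1 Confinement of the Reference Process

Consider the cosine schedule, and put $V_j=(Z-m_j)/\delta$. Fix $\alpha'>\alpha$ and let $G=\sqrt{2\alpha'\omega}$. Whenever $\min_i|V_i|\le G$,

$$
M^{-\alpha}e^{-V_j^2/2}\le p_j\le M^{\alpha+\alpha'}e^{-V_j^2/2}.\tag{8}
$$

**Lemma C.1.** *Under $\mathbb Q$, w.h.p. $\min_j|Z_t-m_j|\le G\delta_t$ for all $0<t\le t^*$.*

*Proof.* Let $\bar V=\sum_jp_jV_j$. In the clock $\varsigma=1/\delta\in[0,\omega]$, equation (4) becomes

$$
\mathrm dV_j=(-\Lambda\bar V+\bar m-m_j)\,\mathrm d\varsigma+\sqrt{2\Lambda}\,\mathrm dB_\varsigma.
$$

Divide $[0,\omega]$ into $O(M^\alpha\omega^3)$ cells of length $M^{-\alpha}\omega^{-2}$. By the marginal law of $Z$, the event $\min_j|V_j|>G-1$ has probability at most $M^{-\alpha'+o(1)}$ at each left endpoint. So w.h.p. it occurs at none of them.

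While $\min_j|V_j|\le G$, equation (8) gives $|\bar V|\le2\omega$. The drift then contributes $O(1/\omega)$ within a cell. The Brownian term exceeds $1/2$ within a cell with probability at most $4e^{-\omega^2/16}$. A union bound completes the proof. ∎

Suppose that $R\ge M$. On the event of Lemma C.1, equation (8) and $K\le e^M$ give

$$
\begin{aligned}
|V_j|>\omega&\ \Longrightarrow\ p_j<\eta,\\
|V_j|<R-\omega&\ \Longrightarrow\ p_j>p_{\min},\\
|V_j|\ge R+\omega&\ \Longrightarrow\ p_j\le\eta/N.
\end{aligned}\tag{9}
$$

Since $\delta$ decreases, the first two implications show that a revival at time $t$ requires

$$
|Z_t-Z_s|\ge(R-2\omega)\delta_s\quad\text{for some }0<s\le t.\tag{10}
$$

### C.2 Absence of Revival

For (i), choose $\alpha<\alpha'<\beta$. On the event of Lemma C.1, the path after time $s$ stays within $G\delta_s$ of the set of means. By continuity it stays in one connected component of that neighbourhood. Such a component has length at most $2MG\delta_s$. Since

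$$
R\ge2M\sqrt{2\beta\omega}>2MG+2\omega,
$$

condition (10) never holds.

For (ii), the reference process is the time-reversal of an OU process started at $m_J$. By the Markov property, $p_j(t)$ is the conditional probability of $J=j$ given $(X_s)_{s\le t}$, so it is a martingale. Apply the maximal inequality from the exposure time of each mode:

$$
\mathbb Q(t_{\rm rev}<\infty)\le Mp_{\min}/\eta\le M\eta^4=o(1).
$$

In both cases, Proposition 2 shows that the law of $X_{t^*}$ under $\mathbb P$ is within $o(1)$ of the reference marginal. That marginal is within $O(\tau^2\omega^2)$ of $\mu_{t^*}$, because corresponding components differ only in variance, by a factor $1+O(\tau^2\omega^2)$. The claim about the nearest mean follows from $\delta_{t^*}\to0$. ∎

## D Lower Bound (Proof of Theorem 1)

### D.1 Choice of Parameters

Choose $b\in[\beta,\alpha-2)$ with $b>\alpha-3$, and set $n=\lfloor(M-1)\sqrt{\beta/b}\rfloor$. Then $n\asymp M$ and $R^2=(8b+o(1))n^2\omega$.

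Put $g=1$ for SI, so that $\gamma=g\sigma^2$ for both dynamics. Choose $m_0\ge0$ in (3) so that

$$
\sigma=M^\alpha/(2g)\ge2M.
$$

This is possible because the second moment is at most $M^2$ at $m_0=0$ and increases continuously with $m_0$. We have $\Lambda=M^\alpha/\pi$ and $0\le m_j\le3\sigma/2\le M^\alpha$. Assumptions 1 and 2 follow.

Fix $\zeta\in(0,1/10)$ small enough that

$$
2+\frac b{(1-2\zeta)^2}<\alpha<3+b-3\zeta,\tag{11}
$$

and let $\ell=M^\zeta$. The *window* is the period in which the survival radius falls from $n+\ell$ to $(1-2\zeta)n$. In the window, $\delta\asymp\omega^{-1/2}$, so it ends before $t^*$. Throughout it,

$$
M^{b-o(1)}\le e^{1/(8\delta^2)}\le M^{b(1-2\zeta)^{-2}+o(1)}.\tag{12}
$$

In Sections D.2–D.4 we work under $\mathbb Q$ and use the clock $u$ of (4) for durations. We measure $Z$ from $m_0$, so the means are $0,1,\dots,n$.

### D.2 Typical Reference Paths

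Let $\tilde Z$ solve (4) with $f_\delta$ replaced by the periodic function $\tilde f_\delta=\sum_{j\in\mathbb Z}\mathcal N(j,\delta^2)$. After the window, continue it with $\delta$ frozen. Its drift is odd about every integer at every time. By reflection and the strong Markov property, the successive distinct integers that it visits form a simple symmetric random walk.

On $[n/4,n-\ell/2]$, the functions $n\omega f_\delta$ and $\tilde f_\delta$ differ only through lattice points at distance at least $\ell/2$. Their logarithmic derivatives therefore differ by at most $\mathrm{poly}\cdot e^{-\ell^2/8}$. Girsanov's theorem gives the following comparison.

(∗) *Start $Z$ and $\tilde Z$ at the same point of $[n/4,n-\ell/2]$, at the same time in the window. Stop them on leaving this interval or at the end of the window. Their laws are within $e^{-\ell}$ in total variation.*

**Lemma D.1.** *W.h.p. the following hold.*

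*(P1) $Z<n/4$ at both ends of the window.*

*(P2) In the window, $Z$ never crosses $[n/4,n/2]$ during a period in which $r$ falls by at most $2\ell$.*

*(P3) $Z\ge(1-\zeta)n$ at some time at which $(1-2\zeta)n\le r\le(1-\zeta)n$.*

*Proof of (P1).* This follows from the marginal law of $Z$, since the mean $0$ has weight $1-1/\omega$.

*Proof of (P2).* We first bound the holding times of the embedded walk. Let $\delta_+=(n+\ell)/R$, and fix $\iota\in(0,1/2)$ with $(1-2\iota)^3b>b-\zeta$.

Under $\tilde f_\delta$, the posterior mean of the lattice point given $y$ vanishes at $y=0$. Its derivative is the posterior variance divided by $\delta^2$. On $|y|\le1/2-\iota$, this derivative is $O(\delta^{-2}e^{-\iota/\delta^2})=o(1)$. Hence, on that interval,

$$
y\,(\log\tilde f_\delta)'(y)\le-(1-\iota)y^2/\delta_+^2.
$$

Let $\Phi(y)=e^{Ay^2}$ with $A=(1-2\iota)/(2\delta_+^2)$. The generator $\mathcal A$ of $\tilde Z$ satisfies

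$$
\mathcal A\Phi\le2A\Lambda\,\Phi\,\big(1-\iota y^2/\delta_+^2\big)\le2A\Lambda e^{1/(2\iota)}
$$

there. Put $h_0=M^{b-\alpha-\zeta}$. Starting from an integer, optional stopping bounds the probability of moving a distance $1/2-\iota$ within time $h_0$ by

$$
\frac{1+2A\Lambda e^{1/(2\iota)}h_0}{\Phi(1/2-\iota)}\le\frac{1+M^{b-\zeta+o(1)}}{M^{(1-2\iota)^3b+o(1)}}=o(1).
$$

So each holding time exceeds $h_0$ with conditional probability at least $1/2$.

Start $\tilde Z$ at $j_0=\lfloor3n/8\rfloor$. By the Azuma–Hoeffding inequality, except with probability $\exp(-\Omega(M^\zeta))$, the first $\lfloor M^{2-\zeta}\rfloor$ steps of the walk stay within $n/9$ of $j_0$ and take time at least $h_0M^{2-\zeta}/4$. By (11), this time exceeds $4\ell/R=M^{\zeta-1+o(1)}$. By (∗), the probability that $Z$, started at $j_0$, leaves $(n/4,n/2)$ within time $4\ell/R$ and within the window is at most $\exp(-\Omega(M^\zeta))$.

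Cover the window by $O(M)$ deterministic intervals of duration $4\ell/R$, so that every period of duration $2\ell/R$ lies in one of them. A crossing within such an interval must hit $j_0$ and then leave $(n/4,n/2)$. Apply the strong Markov property at the first visit to $j_0$ in each interval, and take a union bound.

*Proof of (P3).* Muckenhoupt's inequality [19] states that, for a positive density $f$,

$$
\int_0^\infty(\varphi-\varphi(0))^2f\le4H\int_0^\infty(\varphi')^2f,\qquad H=\sup_{x>0}\Big(\int_x^\infty f\Big)\Big(\int_0^x\frac1f\Big).
$$

Take $f=f_\delta$, and split the first factor of $H$ into its heavy and light parts. The heavy part contributes $O(\delta^2)$, by the Gaussian tail bound and $f_\delta\ge\frac12\mathcal N(0,\delta^2)$. The light part has mass $1/\omega$, and

$$
\int_0^n\frac1{f_\delta}\le3n^2\omega\,e^{1/(8\delta^2)}.
$$

For $x>n$, the integral of $1/f_\delta$ over $[n,x]$ contributes a further $O(n\delta^2)$, again by the Gaussian tail bound. On the negative half-line the corresponding constant is $O(\delta^2)$. By (12), every $f_\delta$ in the window therefore satisfies a Poincaré inequality with constant

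$$
C_P=M^{2+b(1-2\zeta)^{-2}+o(1)}.
$$

For bounded $\varphi$ and $u<u'$, let $\varphi_u(z)=\mathbb E[\varphi(Z_{u'})\mid Z_u=z]$. Since $\varphi_u(Z_u)$ is a martingale,

$$
\frac{\mathrm d}{\mathrm du}\mathrm{Var}\,\varphi_u(Z_u)=2\Lambda\,\mathbb E[\varphi_u'(Z_u)^2]\ge\frac{2\Lambda}{C_P}\mathrm{Var}\,\varphi_u(Z_u).
$$

Hence any two indicator functions of $Z_u$ and $Z_{u'}$ have covariance at most $e^{-\Lambda|u-u'|/C_P}$.

The period in (P3) has duration $D=\zeta n/R=M^{-o(1)}$. The time that $Z$ spends in $[(1-\zeta)n,\infty)$ during it has mean at least $\zeta D/(2\omega)$ and variance at most $2DC_P/\Lambda$. By (11), $C_P/\Lambda$ is at most a negative power of $M$. Chebyshev's inequality proves (P3). ∎

### D.3 An Excursion beyond the Survival Radius

Let $q=\lfloor4/\kappa\rfloor+1$. Let $t_{\rm in}$ be the first time in the window at which $Z\ge r-4\omega$, and put $\bar r=r_{t_{\rm in}}$. Let $t_{\rm out}$ be the subsequent exit time from $(\bar r-\ell,\ \bar r+3q\omega)$.

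**Lemma D.2.** *W.h.p. both times lie in the window, $Z_{t_{\rm out}}=\bar r+3q\omega$, and $t_{\rm out}<t_{\rm rev}$.*

*Proof.* By (P3), $t_{\rm in}$ exists. By (P1) and (P2), $Z<n/2$ while $n-\ell\le r\le n+\ell$. Thus $\bar r<n-\ell$ and $Z_{t_{\rm in}}=\bar r-4\omega$. By (P1), $t_{\rm out}$ occurs before the window ends.

The exit interval lies in $[n/4,n-\ell/2]$. Apply the strong Markov property at $t_{\rm in}$, the comparison (∗), and the gambler's ruin formula for the embedded walk. The probability of exiting at the lower end is $O(\omega/\ell)=o(1)$.

It remains to exclude (10) for $s\le t\le t_{\rm out}$, on the events of Lemmas C.1 and D.1. Note that $G\le\omega$, and that $\delta\le1$ in the window. There are three cases.

*Case 1: $r_s\ge n+\ell$.* Confinement gives $|Z_t-Z_s|\le n+2\omega\delta_s$. Moreover,

$$
(R-4\omega)\delta_s\ge(n+\ell)(1-4\omega/R)>n.
$$

So (10) fails.

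In the remaining cases $s$ is in the window, and it suffices to prove $|Z_t-Z_s|<r_s-2\omega$.

*Case 2: $t\le t_{\rm in}$, or $r_s\ge\bar r+\ell$.* Up to $t_{\rm in}$ we have $Z\le r-4\omega$. Between $t_{\rm in}$ and $t_{\rm out}$ we have $Z\le\bar r+3q\omega\le\bar r+\ell-4\omega$. Thus both $Z_s$ and $Z_t$ lie in $[-\omega,r_s-4\omega]$.

*Case 3: $t>t_{\rm in}$ and $r_s<\bar r+\ell$.* If $s\le t_{\rm in}$, then (P2) and $Z_{t_{\rm in}}>n/2$ imply $Z_s>n/4$, while $Z_s\le r_s<n$. If $s>t_{\rm in}$, then $Z_s$ lies in the closed exit interval, as does $Z_t$. Thus both values lie in $[n/4,n]$, and

$$
|Z_t-Z_s|\le3n/4<(1-2\zeta)n-2\omega\le r_s-2\omega.\qquad∎
$$

### D.4 Extinction of the Heavy Mode

By Lemma D.2 and Proposition 2(i), w.h.p. $t_{\rm out}<t_{\rm c}$. Consider the stretch from the last visit of $Z$ to $\bar r+\omega$ before $t_{\rm out}$ until $t_{\rm out}$. Throughout this stretch,

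$$
V_0=Z/\delta\ge(r+\omega)/\delta\ge R+\omega.
$$

By (9), $p_0\le\eta/N$ there.

We claim that the sampler resamples during the stretch. By condition (a) of Appendix B.2, $Z$ moves by $o(1)$ in each step. So for each $i=1,\dots,q$, the stretch contains a grid time at which $Z$ is within $1$ of $\bar r+(3i-1)\omega$. Let $A_i$ be the set of modes whose means are within $\omega$ of $Z$ at that time. These sets are disjoint. By (9) and Proposition 2(iii), $A_i$ carries particle weight at least $1/2$ at its time.

Suppose that no resampling occurs. Then the number $N_i$ of particles in $A_i$ is constant over the stretch, and $\sum_l(\bar W^l)^2\le1/(\kappa N)$ at every step. By the Cauchy–Schwarz inequality, $1/4\le N_i/(\kappa N)$. Summing over $i$ gives $N\ge q\kappa N/4>N$, a contradiction.

Thus w.h.p. there is a step before $t_{\rm c}$, and no later than the end of the window, at which resampling is triggered and $p_0\le\eta/N$. Take the first such step. It is identified before the offspring are drawn, and the conditional expected number of offspring in the heavy mode is

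$$
N\hat p_0\le4M^2\eta=o(1).
$$

So, with $\mathbb Q$-probability $1-o(1)$, the heavy mode is emptied before $t_{\rm c}$ and by the end of the window. This event belongs to $\mathcal F_{t_{\rm c}}$. By Proposition 2(ii), it also has $\mathbb P$-probability $1-o(1)$.

### D.5 The Sample after Extinction

We now work under $\mathbb P$, in the original coordinates, and write subscript $k$ for time $t_k$. By (2), $X_k=O_k+D_k$, where $O_0=X_0$, $D_0=0$ and

$$
\begin{aligned}
O_{k+1}&=(1-h\Gamma_k)O_k+\sqrt{2\gamma h}\,\xi_k,\\
D_{k+1}&=(1-h\Gamma_k)D_k+h\big(\Gamma_k\sqrt{\lambda_k}+\chi(\sqrt\lambda)'_k\big)\hat m_k.
\end{aligned}
$$

On all of $[0,1]$ we have $\Gamma_t\le\tau^{-2}\,\mathrm{poly}$, so $0\le h\Gamma_k\le1$. The process $O$ is centred Gaussian, and

$$
\mathrm{Var}\,O_{k+1}\le(1-h\Gamma_k)\mathrm{Var}\,O_k+h\Gamma_k\cdot2v_k.\tag{13}
$$

**Particles remain in their modes until $t^*$.** Equation (13) gives $\mathrm{Var}\,O_k\le2\sigma^2$. Since $K\le e^M$, w.h.p. $\max_k|O_k|\le M^{\alpha+1}/2$. As long as $|\hat m|\le2M^\alpha$, the second recursion gives $|D_k|\le6M^\alpha$, and hence $|X_k|\le M^{\alpha+1}$. By induction, Lemma A.1 and Assumption 3, w.h.p. no particle leaves its mode up to $t^*$. In particular, the heavy mode stays empty.

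**The noise becomes small.** Let $t^\circ$ be the first grid time with $\delta\le2/\omega$. It comes after the window. For $t\ge t^\circ$ we have $v_t\le5/\omega^2$, and $t^*-t^\circ=(2+o(1))/(\pi\sigma\omega)$. Therefore

$$
\prod_{t^\circ\le t_k<t^*}(1-h\Gamma_k)\le e^{-\Lambda}.\tag{14}
$$

By (13), $\mathrm{Var}\,O_k\le11/\omega^2$ whenever $t_k\ge t^*$. At each such time, $|O_k|>1/32$ has probability $e^{-\Omega(\omega^2)}$.

The coefficients of the recursion for $O$ are bounded by a fixed power of $M$. We can thus choose polynomially many grid times between which $O$ w.h.p. varies by at most $1/32$. A union bound over these times gives, w.h.p.,

$$
\max_{t_k\ge t^*}|O_k|\le1/16.
$$

**The sample avoids the heavy mode.** Suppose that, from $t^\circ$ onwards,

$$
m_1-1/32\le\hat m_k\le2M^\alpha.\tag{15}
$$

Since $1-\sqrt{\lambda_k}\le\sigma^{-2}$ and $1\le m_1\le3\sigma/2$, this implies

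$$
D_{k+1}\ge(1-h\Gamma_k)D_k+h\Gamma_k(m_1-1/16).
$$

Together with (14), it follows that

$$
m_1-3/16\le X_k\le M^{\alpha+1}\tag{16}
$$

at every $t_k\ge t^*$ for which (15) has held at all earlier steps from $t^\circ$.

On $[t^\circ,t^*]$, all particles lie in the light modes, so (15) holds by Lemma A.1. Hence $X_{t^*}\ge m_0+13/16$ w.h.p. In contrast, $\mu_{t^*}$ gives mass $1-o(1)$ to $(-\infty,m_0+1/4]$. This proves (i).

**The final steps.** For (ii), let $\mathcal J=[m_1-1/4,\ 2M^{\alpha+1}]$. At time $t^*$, all particles lie in $\mathcal J$. Whenever they do, Lemma A.1 and the monotonicity of $\mathsf m$ give (15), whatever their weights. Then (16) holds at the next step.

For $y\in\mathcal J$, the point $z_k(y)$ in (5) is a convex combination of $\mathsf m(y)$ and $Z_k$. By (16) and Lemma A.1, both are at distance at least $1/16$ from the complement of $\mathcal J$. Since $a_k\in[1/M,1]$, the mean of the proposal is at distance at least $1/(16M)$ from that complement. The proposal can leave $\mathcal J$ only if

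$$
\sqrt2\,\tau|\xi|\ge\frac1{16M},
$$

which has probability at most $1/(NKM)$.

By induction and a union bound, w.h.p. all particles stay in $\mathcal J$ until the end, and (16) gives $X_K\ge m_0+13/16$. The target gives mass $1-o(1)$ to $(-\infty,m_0+1/4]$. Thus $\mathrm{TV}(\pi,p_1)\to1$. Applying the data processing inequality to this half-line gives $\mathrm{KL}(\pi\,\|\,p_1)\to\infty$. ∎
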